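\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\cora}{\textsc{Cora}}
\DeclareMathOperator{\artanh}{artanh}

\title{What Does Learning by Analogy Cost?\\ Minimax Regret for MDPs with Low-Rank Dynamic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent learns by analogy when it infers the dynamics of a state-action pair from other pairs. Sun and Huang modeled this by assuming that, for each next state, the state-by-action matrix of transition probabilities has low rank. They asked whether inference makes learning cheaper, and whether exploration still has to be interleaved with exploitation. We answer both questions when these matrices are incoherent and well conditioned and the states are visited about evenly. With $S$ states, $A\ge S$ actions and $K$ episodes, the minimax regret is
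\[
\widetilde\Theta\Big(\min\Big\{K,\ SA^{1/4}K^{1/4}+\sqrt{(S\sqrt A+A)K}\Big\}\Big).
\]
The same formula holds for $A<S$ once $K\ge S^2$. Analogy therefore beats the tabular rate $\sqrt{SAK}$ by a polynomial factor, even though the model has order $S(S+A)$ parameters and its action values need not have low rank. A polynomial-time algorithm attains the rate. We also determine the best regret of agents that explore first and exploit afterwards. For $S=A=n$ they match the optimal sublinear rate only around $K=n^{5/2}$.
\end{abstract}

\noindent\textbf{Keywords:} Model-based reinforcement learning; Low-rank dynamics; Minimax regret; Exploration and exploitation

\section{Introduction}

In reinforcement learning (RL), an agent pays for what it learns with the reward it gives up. In a Markov decision process (MDP) with $S$ states, $A$ actions and no further structure, this loss is of order $\sqrt{SAK}$ over $K$ episodes \cite{azar,zamir}. The product $SA$ appears because every state-action pair has to be tried separately.

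Sun and Huang \cite{sun} proposed a way around this. For each next state $x$, arrange the probabilities $p(x|s,a)$ in an $S\times A$ \emph{dynamic matrix}. If all these matrices have low rank, experience with some pairs determines the others. Their algorithm, GIM, explores without regard to reward, completes the matrices, and commits to one policy. They motivated it with two questions: whether every pair has to be learned separately, and whether exploration has to alternate with exploitation.

Both questions concern the reward lost while learning, so we study them through regret. There are three obstacles.
\begin{itemize}
\item \emph{Too many parameters.} Different dynamic matrices may have unrelated singular vectors. The model then has order $S(S+A)$ parameters, and a method that pays for each of them cannot beat the tabular rate.
\item \emph{No low-rank values.} An action-value matrix is a combination of all the dynamic matrices. Its rank can be of order $\min\{S,A\}$.
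\item \emph{Costly information.} The pairs that reveal an analogy may be poor decisions. An agent with low regret must spend nearly all its time on good pairs, and these may reveal little about each other.
\end{itemize}

We propose an algorithm called Corrected Analogy (\cora). It spends a small budget of arbitrary actions on very noisy but nearly unbiased estimates of the dynamic matrices. It then cancels their first-order errors using only actions that still look optimal. The remaining error averages out over next states. A matching lower bound shows that this remainder determines the cost of learning. Table~\ref{tbl} gives the rates for $S=A=n$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& $K\le n^{5/3}$ & $n^{5/3}\le K\le n^2$ & $n^2\le K\le n^{5/2}$ & $K\ge n^{5/2}$\\
\midrule
No structure & $K$ & $K$ & $n\sqrt K$ & $n\sqrt K$\\
Analogy, two-phase agents & $K$ & $nK^{2/5}$ & $nK^{2/5}$ & $n^{1/3}K^{2/3}$\\
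Analogy, all agents & $K$ & $n^{5/4}K^{1/4}$ & $n^{3/4}\sqrt K$ & $n^{3/4}\sqrt K$\\
\bottomrule
\end{tabular}
\caption{Minimax regret for $S=A=n$, up to logarithms, with the horizon and the spectral parameters fixed. The last two rows are proved here.}
\label{tbl}
\end{table}

We make three contributions.
\begin{itemize}
\item We give what is, to our knowledge, \textbf{the first regret bound below the tabular rate} for low-rank dynamic matrices (Theorem~\ref{thm:upper}).
\item We prove a \textbf{matching lower bound} against all adaptive agents, already at rank two (Theorem~\ref{thm:lower}).
\item We find the \textbf{price of separating exploration from exploitation}, again up to logarithms (Theorem~\ref{thm:two}).
\end{itemize}

\section{Related Work}

\subsection{RL Algorithms}

\noindent\textbf{Dynamic matrices.} The bound stated for GIM \cite{sun} is at least of order $S^2\max\{S,A\}/\epsilon^2$ episodes for accuracy $\epsilon$. This corresponds to regret $nK^{2/3}$ when $S=A=n$. The best earlier guarantee that we know for this model is thus the tabular one \cite{azar,zamir}.

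\smallskip\noindent\textbf{Other low-rank models.} With a simulator, $\tO((S+A)/\epsilon^2)$ samples suffice when suitable action-value matrices have low rank \cite{shah,sam,stojanovic}. This holds, for example, when the transition tensor has low Tucker rank along the state or action mode \cite{sam,xi}, so that all dynamic matrices share a subspace. Low-rank MDPs \cite{flambe} constrain the $SA\times S$ unfolding instead. Our model has none of these properties.

\smallskip\noindent\textbf{Bandits.} Low-rank bandit algorithms estimate singular subspaces and then solve an almost linear problem \cite{jun,jedra}. For a single low-rank reward matrix, Jedra et al.\ \cite{jedra} prove an upper bound of order $(S+A)^{3/4}\sqrt K$. Our problem involves $S$ unrelated matrices, and each sample concerns a random one of them. We use action elimination in its standard form \cite{evendar}. Explore-then-commit rules are studied in \cite{garivier}, and lower bounds built on informative but costly actions appear in \cite{hao}.

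\subsection{Spectral and Statistical Methods}

\noindent\textbf{Very sparse samples.} Completion from random anchor rows and columns is used in \cite{sam}. Estimation from coincidences comes from distribution testing \cite{batu}. One-sided matrix completion \cite{cao,zhang} estimates a Gram matrix from two entries per row. We invert such a matrix without bias by the stochastic Neumann series of \cite{lissa}.

\smallskip\noindent\textbf{Debiasing and lower bounds.} Correcting a matrix estimate along a tangent space is familiar from inference for matrix completion \cite{chen}. Newey and Robins \cite{newey} use separate samples for different nuisance estimates to reduce a second-order remainder. Our correction combines these two ideas on an arbitrary set of pairs and certifies which estimates are accurate. Our lower bound is in the spirit of information percolation \cite{pw}, but needs its own proof because the agent chooses the graph adaptively.

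\section{Notations and Problem Setup}

\subsection{Notations for RL}

An MDP has states $\states$, actions $\actions$, transition probabilities $p$, mean rewards $r$, an initial distribution and a horizon $H$. An episode is a sequence $s_1,a_1,r_1,\dots,s_H,a_H,r_H$ with rewards in $[0,1]$. Let $V_h^*$ and $Q_h^*$ be the optimal total values from step $h$. The \emph{gap} of $(s,a)$ at step $h$ is $V_h^*(s)-Q^*_h(s,a)$. The \emph{regret} is the expected sum of the gaps of the pairs played in $K$ episodes. It equals the expected reward lost relative to an optimal policy.

\begin{definition}[Dynamic matrices \cite{sun}]
The dynamic matrices are the $S\times A$ matrices $M^x(s,a)=p(x|s,a)$, for $x\in\states$, and $M^r(s,a)=r(s,a)$.
\end{definition}

\begin{definition}[Two-phase agent]
A two-phase agent first explores for some episodes, choosing its actions and its stopping time without looking at rewards. It then computes a policy from all its data and follows it in every remaining episode.
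\end{definition}

GIM is a two-phase agent.

\subsection{Notations for Spectral Methods}

We collect rank, incoherence and condition number in one parameter $\lambda\ge1$.

\begin{definition}[Regular matrix]
An $S\times A$ matrix is $\lambda$-regular if its entries lie in $[0,\lambda]$ and its nonzero singular values are at least $\sqrt{SA}/\lambda$.
\end{definition}

\begin{assumption}\label{as:reg}
The matrices $SM^x$, for $x\in\states$, and $M^r$ are $\lambda$-regular.
\end{assumption}

\begin{assumption}\label{as:even}
Under every policy and at every step, each state has probability between $1/(\lambda S)$ and $\lambda/S$.
\end{assumption}

\noindent\textbf{Remark.} Assumption~\ref{as:reg} consists of the spectral hypotheses of \cite{sun} and a choice of scale. Let $M\ge0$ have rank $d$, incoherence $\mu_0$, condition number $\kappa$ and mean entry $\bar m$. Its top singular value satisfies $\bar m\sqrt{SA}\le\sigma_1\le\sqrt{SA\,\bar m\|M\|_{\max}}$. Incoherence gives $\|M\|_{\max}\le\mu_0d\,\sigma_1/\sqrt{SA}$. Hence $M/\bar m$ is regular with parameter $\max\{\kappa,(\mu_0d)^2\}$. Assumption~\ref{as:even} replaces the diameter hypothesis of \cite{sun}. It asks more, in that it concerns every policy, but it allows horizons much shorter than the diameter.

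\smallskip
The agent knows $S,A,H,K$ and $\lambda$. Put $\iota=\log(2\lambda HSAK)$. The symbols $\tO$, $\tOm$ and $\widetilde\Theta$ hide factors polynomial in $\lambda$, $H$ and $\iota$. The letter $C$ denotes large absolute constants. An event holds \emph{with high probability} if it fails with probability at most $e^{-C'\iota}$, where $C'$ can be made as large as needed by enlarging the other constants.

\section{Motivations}
\label{sec:motiv}

\noindent\textbf{Can a value be inferred when no dynamic matrix can?}\\
Write states as $(i,b)$ and actions as $(j,c)$, with $b,c\in\{\pm1\}$. For each state index $x$, give every state index $i$ and action index $j$ a hidden sign $\sigma_x(i)$ or $\sigma_x(j)$. For amplitudes $\alpha_i,\beta_j\in[0,1/2]$, let
\begin{equation}\label{eq:example}
p\big((x,b')\,\big|\,(i,b),(j,c)\big)=\frac1S\Big(1+b'bc\,\alpha_i\beta_j\,\sigma_x(i)\sigma_x(j)\Big).
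\end{equation}
Every transition dynamic matrix has rank at most two. The mean of $b'$ is $bc\,\alpha_i\beta_j\rho(i,j)$, where $\rho(i,j)$ is the average of $\sigma_x(i)\sigma_x(j)$ over $x$. If the signs come from a Hadamard matrix, then $\rho$ is the identity and has full rank.

A transition is a noisy reading of $\sigma_x(i)\sigma_x(j)$ at a random $x$. Suppose readings at $(i,j')$, $(i',j')$ and $(i',j)$ happen to share the same $x$. Their product is then a reading at the untried pair $(i,j)$. Estimating $\rho(i,j)$ needs such coincidences at only a few values of $x$. They occur long before any dynamic matrix can be completed.

\smallskip\noindent\textbf{What does an agent gain by interleaving?}\\
It gains in two ways. First, coincidences at the intermediate state $i'$ are more frequent if experiments are concentrated on a few states. An agent that exploits in the meantime can afford to wait for those states. Second, exploitation produces samples at almost no cost. These samples may not support any analogy of their own, but they can correct one that was obtained elsewhere.

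\section{Corrected Analogy}

\subsection{Turn Samples into Matrices}

Let $\mathcal X$ consist of $\states$ and $S$ extra symbols. Put $F_x=SM^x$ for $x\in\states$ and $F_x=M^r$ for the extra symbols. For $f:\states\to[0,H]$, the Bellman backup is
\begin{equation}\label{eq:backup}
Q_f(s,a):=r(s,a)+\sum_{x\in\states}p(x|s,a)f(x)=\frac1S\sum_{x\in\mathcal X}g(x)F_x(s,a),
\end{equation}
where $g=f$ on $\states$ and $g=1$ elsewhere.

Given a sample of $(s,a)$, toss a fair coin. On heads, record the next state. On tails, record a uniformly random extra symbol with probability equal to the observed reward. Then $x$ is recorded with probability $F_x(s,a)/(2S)$. At step $H$ no next state is seen, so there we take $f=0$ and $F_x=0$ for $x\in\states$.

To \emph{observe $(s,a)$ at noise level $\nu$}, request $\mathrm{Poisson}(2S/\nu)$ fresh samples. Let $Y_x(s,a)$ be $\nu$ times the number of records of $x$. By Poisson splitting, these variables are independent over $x$, and
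\begin{equation}\label{eq:obs}
\E\,Y_x(s,a)=F_x(s,a),\qquad \operatorname{Var}Y_x(s,a)\le\lambda\nu .
\end{equation}

\subsection{Draw a Rough Analogy}

This step has two parameters, with $S\le N\le T\le K$. Roughly, $T$ episodes are available and $N$ of them may be spent on arbitrary actions. Set
\[
k=\lceil C\lambda^4\iota\rceil,\qquad \ell=k+\lceil SN/T\rceil,\qquad \nu=S\ell/N .
\]
Draw a list $J$ of $k$ actions and a list $I$ of $\ell$ states, uniformly with replacement. Define $u_x(s)=F_x(s,J)/\sqrt k\in\R^k$. Observing the pairs $(s,j)$, $j\in J$, gives an unbiased \emph{reading} of $u_x(s)$ for all $x$ at once.

A \emph{pilot} is a family of matrices $\hat u_x\in\R^{S\times k}$ and $\hat v_x\in\R^{A\times k}$, built as follows. We drop the index $x$, and every observation is fresh.
\begin{enumerate}
\item For each state $s$, let $\hat u(s)$ be a reading of $u(s)$ at noise level $S^2/N$.
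\item Start from $\hat v=0$ and repeat the following $k$ times. For each entry $s$ of $I$, take three readings $u^1(s),u^2(s),u^3(s)$ at noise level $\nu$, and observe every $(s,a)$ at noise level $A\nu$. Set
\[
\hat G=\frac1\ell\sum_{s\in I}u^1(s)u^2(s)^\top,\qquad
\hat m(a)=\frac1\ell\sum_{s\in I}u^3(s)Y(s,a),
\]
and replace each $\hat v(a)$ by $\hat v(a)-\lambda^{-2}\big(\hat G\hat v(a)-\hat m(a)\big)$.
\end{enumerate}
The product $\hat u_x\hat v_x^\top$ estimates $F_x$, possibly with noise far larger than $F_x$ itself. We measure the noise by
\[
\gamma=\frac{2\lambda^3\nu(1+\nu)}{\ell},\qquad
\tau_u^2=\frac{\lambda S^2}{N},\qquad
\tau_v^2=9\lambda^4k\gamma A,\qquad
\Delta^2=\frac{\tau_u^2\tau_v^2}{S}.
\]
Since $\nu\le k+1+S^2/T$, we have
\begin{equation}\label{eq:delta}
\gamma\le 6\lambda^3k\,\frac SN\Big(1+\frac{S^2}{T}\Big),\qquad
\Delta^2=\tO\Big(\frac{S^2A}{N^2}\Big(1+\frac{S^2}T\Big)\Big).
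\end{equation}

\subsection{Correct It with Good Actions}

Let $B$ be a set of states. Let $E_B\subseteq B\times\actions$ contain at least $d$ and fewer than $2d$ pairs at each state of $B$. Take a \emph{reference pilot} $(\hat u',\hat v')$, and let $W_x$ be the orthogonal projection of $\R^{E_B}$ onto the tangent space
\[
\big\{(X\hat v_x'^\top+\hat u_x'Z^\top)|_{E_B}\ :\ X\in\R^{S\times k},\ Z\in\R^{A\times k}\big\}.
\]
Next take an independent pilot $(\hat u,\hat v)$, and observe every pair of $E_B$ at noise level $\nu_B=2dS^2/T$. These data form one \emph{replicate}. Its estimate of $Q_f$ on $E_B$ is
\begin{equation}\label{eq:est}
\widetilde Q=\frac1S\sum_{x\in\mathcal X}g(x)\Big[W_xY_x+(\mathrm{Id}-W_x)(\hat u_x\hat v_x^\top)|_{E_B}\Big].
\end{equation}

This estimate will be accurate on most pairs. The agent has to know which ones, since the best action could be among the rest. For $e\in E_B$, let $R_{x,e}$ be row $e$ of $\mathrm{Id}-W_x$, viewed as an $S\times A$ matrix that vanishes outside $E_B$. Define
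\[
D_e(u,v)^2=\frac1{S^2}\sum_x\Big(\tau_u^2\|R_{x,e}v_x\|_F^2+\tau_v^2\|R_{x,e}^\top u_x\|_F^2\Big),
\]
\[
L_e^2=\frac{\nu_B}{S^2}\sum_xW_x(e,e),\qquad \Delta_B^2=\frac{kS(S+A)}{T|B|}.
\]
The seminorm $D_e$ measures the first-order pilot error that survives the correction. The number $L_e$ measures the noise added by the direct observations.

\medskip\noindent\textbf{Algorithm 1: Backup$(E,f,T,N)$.} Draw $I$ and $J$, and set $w(s)=0$ for all $s$. Repeat the following round $\lceil C\iota\rceil$ times.
\begin{enumerate}
\item Sort the states that still have pairs in $E$ into classes $B$, according to the dyadic range $[d,2d)$ of their number of pairs. Let $E_B$ be the pairs of class $B$.
\item Request, in one batch, a reference pilot and $\lceil C\iota\rceil$ replicates for each class.
\item Accept $e\in E_B$ if $L_e\le4\Delta_B$ and the median of $D_e(\hat u,\hat v)$ over the replicates is at most $8\Delta$.
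\item For each accepted $e=(s,a)$, let $\hat Q(e)$ be the median of $\widetilde Q(e)$ over the replicates. Replace $w(s)$ by $\max\{w(s),30H\sqrt k(\Delta+\Delta_B)\}$, and remove $e$ from $E$.
\end{enumerate}
Return the estimates $\hat Q$, set to zero on any pair never accepted, and the widths $w$.

\subsection{The \cora\ Algorithm}

\noindent\textbf{Algorithm 2: \cora.} Keep a set $E_h$ of \emph{active} pairs for each step $h$, initially all pairs. Play a fixed active action whenever no request is being served. For $T=1,2,4,\dots$, run an epoch of at least $T$ episodes with
\begin{equation}\label{eq:N}
N=N(T)=\big(S^2AT^2+S^4AT\big)^{1/4}+6\lambda^3k^2S\,(1+S^2/T).
\end{equation}
If $N>T$, the epoch is \emph{idle}: it lasts $T$ episodes and changes nothing. Otherwise set $\hat V_{H+1}=0$ and do the following.
\begin{enumerate}
\item For $h=H,\dots,1$, compute $(\hat Q_h,w_h)=\mathrm{Backup}(E_h,\hat V_{h+1},T,N)$, working on a copy of $E_h$. A pending request for $(s,a)$ is served when an episode is in state $s$ at step $h$. Let $\hat V_h(s)$ be the largest $\hat Q_h(s,a)$ over active actions, clipped to $[0,H]$.
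\item Put $\bar w=\max_h\frac1S\sum_sw_h(s)$ and $b_h(s)=w_h(s)+\lambda H\bar w$. Remove $(s,a)$ from $E_h$ if some active $a'$ has $\hat Q_h(s,a')>\hat Q_h(s,a)+2b_h(s)$.
\end{enumerate}

\section{Theoretical Analysis on Regret}

Throughout, let
\[
\Psi(K)=SA^{1/4}K^{1/4}+\sqrt{(S\sqrt A+A)K}.
\]

\subsection{Upper Bound}

\begin{theorem}[Regret of \cora]\label{thm:upper}
Under Assumptions~\ref{as:reg} and~\ref{as:even}, the regret of \cora\ is
\[
\tO\big(\min\{K,\ S^{3/2}+\Psi(K)\}\big).
\]
The algorithm uses polynomially many arithmetic operations and at most $1+\log_2K$ passes of dynamic programming.
\end{theorem}

\noindent\textbf{Remark.} If $A\ge S$ or $K\ge S^2$, then $\min\{K,S^{3/2}\}\le\Psi(K)$, so the bound is $\tO(\min\{K,\Psi(K)\})$. As in GIM, the number of dynamic programming passes does not depend on $S$ or $A$.

\paragraph{Proof Sketch.} The error of a pilot has two linear terms and one bilinear term. The projection cancels the linear terms, up to products of two independent pilot errors. All these products have mean zero and are independent over $x$, so averaging reduces them to order $\Delta$. The direct observations contribute order $\sqrt{(S+A)/T}$. An epoch thus costs about $N+T\Delta+\sqrt{(S+A)T}$, and \eqref{eq:N} balances the first two terms. Appendix~\ref{app:upper} has the full proof.

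\subsection{Lower Bound}

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $\lambda_0$ and $C$ with the following property. Let $S,A\ge C$ be even, and suppose that $A\ge S$ or $K\ge S^2$. Then every agent has regret
\[
\tOm\big(\min\{K,\Psi(K)\}\big)
\]
on some MDP with $H=2$ that satisfies Assumptions~\ref{as:reg} and~\ref{as:even} with $\lambda=\lambda_0$. Its transition dynamic matrices have rank at most two.
\end{theorem}

\paragraph{Proof Sketch.} In \eqref{eq:example}, we let a constant fraction of the states each copy the signs of one hidden action. These states and their candidate actions get amplitude $\sqrt\epsilon$, so the hidden action is better by order $\epsilon$. Other states and actions get constant amplitude, which keeps the matrices well conditioned, and the rewards make their informative pairs costly. Evidence for a match then comes from trying it directly or from coincidences of next states. We show that no adaptive agent can produce enough of either. Appendix~\ref{app:lower} has the full proof.

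\subsection{The Price of Two Phases}

\begin{theorem}[Two-phase agents]\label{thm:two}
Let $A\ge S$ and
\[
\Phi(K)=\min\big\{K,\ S^{4/5}A^{1/5}K^{2/5}+A^{1/3}K^{2/3}\big\}.
\]
Under Assumptions~\ref{as:reg} and~\ref{as:even}, some two-phase agent has regret $\tO(\Phi(K))$. For even $S,A\ge C$, every two-phase agent has regret $\tOm(\Phi(K))$ on some such MDP with $H=2$ and $\lambda=\lambda_0$.
\end{theorem}

The proof is in Appendix~\ref{app:two}.

\paragraph{Comparison with tabular and two-phase learning.} For $K\ge S^2$, analogy improves on $\sqrt{SAK}$ by a factor of order $\min\{A^{1/4},S^{1/2}\}$, and no agent improves on it by more. Now let $S=A=n$ and $K=n^y$. For every $y>5/3$ except $y=5/2$, the optimal regret is smaller than the best two-phase regret by a power of $n$. For $y>4$, a two-phase agent that uses analogy does worse than a tabular agent that interleaves.

\section{Conclusion}

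We determined the minimax regret of learning by analogy, as a function of $S$, $A$ and $K$, for regular dynamic matrices and evenly visited states. Inference gives a polynomial saving over tabular learning. Obtaining the whole saving generally requires interleaving exploration with exploitation. Three questions remain open: the exact rate when both $A<S$ and $K<S^2$, the best dependence on $\lambda$ and $H$, and the rate without Assumption~\ref{as:even}.

\begin{thebibliography}{99}
\small
\bibitem{flambe} A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
\bibitem{lissa} N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
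\bibitem{azar} M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem{batu} T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing that distributions are close. FOCS, 2000.
\bibitem{cao} S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. ICML, 2023.
\bibitem{chen} Y. Chen, J. Fan, C. Ma, Y. Yan. Inference and uncertainty quantification for noisy matrix completion. PNAS, 2019.
\bibitem{evendar} E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
\bibitem{garivier} A. Garivier, T. Lattimore, E. Kaufmann. On explore-then-commit strategies. NeurIPS, 2016.
\bibitem{hao} B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
\bibitem{jedra} Y. Jedra, W. R\'eveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
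\bibitem{jun} K.-S. Jun, R. Willett, S. Wright, R. Nowak. Bilinear bandits with low-rank structure. ICML, 2019.
\bibitem{newey} W. Newey, J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem{pw} Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. Math. Stat. Learn., 2020.
\bibitem{sam} T. Sam, Y. Chen, C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. arXiv:2206.03569.
\bibitem{shah} D. Shah, D. Song, Z. Xu, Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. NeurIPS, 2020.
\bibitem{stojanovic} S. Stojanovic, Y. Jedra, A. Proutiere. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434.
\bibitem{sun} Y. Sun, F. Huang. Can agents learn by analogy? An inferable model for PAC reinforcement learning. AAMAS, 2020. arXiv:1912.10329.
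\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{xi} X. Xi, C. L. Yu, Y. Chen. Matrix estimation for offline reinforcement learning with low-rank structure. arXiv:2305.15621.
\bibitem{zamir} G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.
\bibitem{zhang} H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
\end{thebibliography}

\appendix

\section{Proof Details of Theorem~\ref{thm:upper}}
\label{app:upper}

Each request receives a fresh sample. The answers to a batch are therefore independent and have the stated laws, whatever order they are served in. The proof uses $e^{O(\iota)}$ high-probability events, so their failure adds at most $1$ to the regret. We analyze the last epoch as if it ran to completion.

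We use two standard facts.
\begin{itemize}
\item \emph{Medians.} If each of $\lceil C\iota\rceil$ independent variables lies in a given interval with probability at least $3/4$, then their median lies in it with high probability.
\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{tropp}. Let $z_1,\dots,z_k\in\R^d$ be i.i.d., with $\E z_1z_1^\top=\mathrm{Id}$ and $\|z_1\|^2\le b$. Then $\frac1k\sum_iz_iz_i^\top\succeq\frac12\mathrm{Id}$ except with probability $de^{-k/(8b)}$.
\end{itemize}

\subsection{The Pilot}

\begin{lemma}\label{lem:pilot}
Suppose $k\gamma\le1$. With high probability over $I$ and $J$, there are matrices $v_x$, with rows of norm at most $\sqrt2\lambda^2$, for which the following hold conditionally on $I$ and $J$.
\begin{enumerate}
\item[(i)] Every entry of $F_x-u_xv_x^\top$ is at most $1/(SAK)$ in absolute value.
\item[(ii)] The errors $\xi_x=\hat u_x-u_x$ and $\zeta_x=\hat v_x-v_x$, for $x\in\mathcal X$, are mutually independent and have mean zero. For all fixed vectors $z$ of the appropriate length,
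\[
\E\|z^\top\xi_x\|^2\le\tau_u^2\|z\|^2,\qquad \E\|z^\top\zeta_x\|^2\le\tau_v^2\|z\|^2 .
\]
\item[(iii)] With high probability, a pilot makes $\tO(N)$ requests in total and $\tO(T/S)$ at each state.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x$ and drop it from the notation. If $F=0$, all its observations vanish and we take $v=0$. Otherwise write $F=U\Sigma V^\top$, where $U^\top U=S\,\mathrm{Id}$, $V^\top V=A\,\mathrm{Id}$, and $\Sigma$ is diagonal with entries at least $1/\lambda$. Since $U=FV\Sigma^{-1}/A$, the rows of $U$ have norm at most $\lambda^2$. The same holds for $V$. By matrix Chernoff, with high probability both $U_I^\top U_I/\ell$ and $V_J^\top V_J/k$ are at least $\frac12\mathrm{Id}$.

\emph{(i)} We have $u(s)=V_J\Sigma U(s)/\sqrt k$ and $\|u(s)\|\le\lambda$. Put
\[
v^*(a)=\frac{V_J}{\sqrt k}\Big(\frac{V_J^\top V_J}{k}\Big)^{-1}V(a).
\]
Then $F(s,a)=u(s)^\top v^*(a)$ and $\|v^*(a)\|\le\sqrt2\lambda^2$.

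Let $G=\frac1\ell\sum_{s\in I}u(s)u(s)^\top$. Its range is that of $V_J$, and its nonzero eigenvalues lie in $[1/(4\lambda^2),\lambda^2]$. Moreover $\E\hat G=G$ and $\E\hat m(a)=Gv^*(a)$. Each iteration uses fresh data, so the mean of the $j$th iterate is
\[
v_j(a)=v^*(a)-(\mathrm{Id}-\lambda^{-2}G)^jv^*(a).
\]
Hence $\|v_j(a)\|\le\sqrt2\lambda^2$. Since $v^*(a)$ lies in the range of $G$, we also have $\|v_k(a)-v^*(a)\|\le\sqrt2\lambda^2e^{-k/(4\lambda^4)}$. Taking $v=v_k$ proves (i).

\emph{(ii)} Independence follows from Poisson splitting and the use of separate observations for $\hat u$ and $\hat v$. The rows of $\xi$ are independent, so \eqref{eq:obs} gives the first bound.

For the second, let $z\in\R^A$ be a unit vector, and write $v[z]=\sum_az_av(a)$, and likewise for other functions of $a$. For independent random vectors $X$ and $X'$, the total variance of $XX'^\top$ is
\[
\E\|X\|^2\,\E\|X'\|^2-\|\E X\|^2\|\E X'\|^2 .
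\]
A reading at level $\nu$ has mean of squared norm at most $\lambda^2$ and total variance at most $\lambda\nu$. The scalar $\sum_az_aY(s,a)$ obeys the same two bounds multiplied by $A$. Therefore
\[
\E\|\hat G-G\|_F^2\le\gamma,\qquad \E\|\hat m[z]-Gv^*[z]\|^2\le A\gamma .
\]
The error $e_j=\hat v_j[z]-v_j[z]$ of the $j$th iterate satisfies
\[
e_{j+1}=(\mathrm{Id}-\lambda^{-2}G)e_j-\lambda^{-2}(\hat G-G)(e_j+v_j[z])+\lambda^{-2}(\hat m[z]-Gv^*[z]).
\]
The three terms are uncorrelated, and $\|v_j[z]\|^2\le2\lambda^4A$. Thus
\[
\E\|e_{j+1}\|^2\le(1+\gamma)\E\|e_j\|^2+3\lambda^4A\gamma .
\]
As $e_0=0$ and $k\gamma\le1$, we get $\E\|e_k\|^2\le9\lambda^4k\gamma A=\tau_v^2$.

\emph{(iii)} Step 1 makes $2kN/S$ expected requests at each state. Step 2 makes $O(k^2N/\ell)$ for each entry of $I$, and $N/\ell\le T/S$. Since $\ell\le k+S$, with high probability each state occurs $\tO(1)$ times in $I$. Poisson tail bounds and $S\le N\le T$ finish the proof.
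\end{proof}

\subsection{The Correction}

From now on, condition on lists $I,J$ for which Lemma~\ref{lem:pilot} holds.

\begin{lemma}\label{lem:corr}
Fix a class $B$ and a function $f:\states\to[0,H]$.
\begin{enumerate}
\item[(i)] Given the reference pilot, $\widetilde Q(e)$ has bias at most $2H/K$ as an estimate of $Q_f(e)$, and variance at most
\[
H^2\big(\lambda L_e^2+kD_e(u,v)^2+2k\Delta^2\big).
\]
\item[(ii)] Given the reference pilot, $\E\big(D_e(\hat u,\hat v)-D_e(u,v)\big)^2\le4\Delta^2$.
\item[(iii)] We have $\sum_{e\in E_B}L_e^2\le4|E_B|\Delta_B^2$. Averaging over the reference pilot,
\[
\E\sum_{e\in E_B}D_e(u,v)^2\le4|E_B|\Delta^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $R=R_{x,e}$. It is a row of an orthogonal projection, so $\|R\|_F\le1$.

\emph{(i)} At $e$, the bracket in \eqref{eq:est} differs from $F_x(e)$ by
\[
\big(W_x(Y_x-F_x)\big)(e)+\langle R,\xi_xv_x^\top\rangle+\langle R,u_x\zeta_x^\top\rangle+\langle R,\xi_x\zeta_x^\top\rangle+\langle R,u_xv_x^\top-F_x\rangle .
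\]
The last term is deterministic and at most $1/K$ in absolute value. With \eqref{eq:backup} and $|\mathcal X|=2S$, this gives the bound on the bias.

The other four terms have mean zero and are uncorrelated. The first has variance at most $\lambda\nu_BW_x(e,e)$. The second is a sum over the $k$ columns of $\xi_x$, so Cauchy--Schwarz and Lemma~\ref{lem:pilot}(ii) bound its variance by $k\tau_u^2\|Rv_x\|_F^2$. In the same way, the third has variance at most $k\tau_v^2\|R^\top u_x\|_F^2$. The fourth has variance at most $k\tau_u^2\,\E\|R\zeta_x\|_F^2\le k\tau_u^2\tau_v^2$. Different $x$ are independent, so the variances add.

\emph{(ii)} Since $D_e$ is a seminorm, the difference is at most $D_e(\xi,\zeta)$ in absolute value. Lemma~\ref{lem:pilot}(ii) gives $\E D_e(\xi,\zeta)^2\le S^{-2}\cdot2S\cdot2\tau_u^2\tau_v^2=4\Delta^2$.

\emph{(iii)} The trace of $W_x$ is at most $k(S+A)$, and $|E_B|\ge d|B|$. This proves the first claim.

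For the second, let $\xi',\zeta'$ be the errors of the reference pilot. The matrix $R_{x,e}$ is orthogonal to the tangent space, so $R_{x,e}\hat v_x'=0$ and $R_{x,e}^\top\hat u_x'=0$. Hence $R_{x,e}v_x=-R_{x,e}\zeta_x'$.

Here $R_{x,e}$ depends on $\zeta'_x$, so we sum over $e$ before taking expectations. Let $z_{s,c}\in\R^{E_B}$ equal the $c$th coordinate of $\zeta_x'(a)$ on pairs $(s,a)$, and zero on pairs at other states. Then
\[
\sum_e\|R_{x,e}\zeta_x'\|_F^2=\sum_{s,c}\|(\mathrm{Id}-W_x)z_{s,c}\|^2\le\sum_{(s,a)\in E_B}\|\zeta_x'(a)\|^2 .
\]
The right side has expectation at most $|E_B|\tau_v^2$. Symmetrically, $\E\sum_e\|R_{x,e}^\top u_x\|_F^2\le|E_B|\tau_u^2$. Summing over $x$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:backup}
Fix $E$ and $f$, and suppose $k\gamma\le1$. With high probability, Backup returns $\hat Q$ and $w$ with
\[
|\hat Q(s,a)-Q_f(s,a)|\le w(s)\ \text{ on } E,\qquad
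\frac1S\sum_sw(s)=\tO\Big(\Delta+\sqrt{(S+A)/T}\Big).
\]
It uses $\tO(1)$ batches and $\tO(T/S)$ requests at each state. Only $\tO(N)$ requests lie outside $E$.
\end{lemma}

\begin{proof}
Consider one round, conditionally on the earlier ones. By Lemma~\ref{lem:corr}(ii) and Chebyshev's inequality, with high probability the median of $D_e(\hat u,\hat v)$ is within $4\Delta$ of $D_e(u,v)$ for every $e$. Likewise, the median of $\widetilde Q(e)$ is within two standard deviations of its conditional mean.

An accepted pair therefore has $D_e(u,v)\le12\Delta$ and $L_e\le4\Delta_B$. By Lemma~\ref{lem:corr}(i), together with $\lambda\le k$ and $\Delta_B\ge1/K$, its error is at most $30H\sqrt k(\Delta+\Delta_B)$.

Conversely, every pair with $D_e(u,v)\le4\Delta$ and $L_e\le4\Delta_B$ is accepted. By Lemma~\ref{lem:corr}(iii) and Markov's inequality, these are at least half the pairs in expectation. Each round thus multiplies the expected number of remaining pairs by at most $0.6$. With high probability none remain at the end.

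There are $\tO(1)$ classes over all rounds, and each satisfies $|B|\Delta_B/S\le\sqrt{k(S+A)/T}$. This bounds the mean width. The direct observations of one replicate lie in $E$ and need at most $2d\cdot2S/\nu_B=2T/S$ expected requests per state. Lemma~\ref{lem:pilot}(iii) accounts for the $\tO(1)$ pilots.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Consider an epoch that is not idle. By \eqref{eq:delta} and \eqref{eq:N}, we have $k\gamma\le1$. The function $\hat V_{h+1}$ is fixed before the call for step $h$, so Lemma~\ref{lem:backup} applies to that call. By Assumption~\ref{as:even} and a Chernoff bound, every batch is served within $\tO(T)$ episodes with high probability. The epoch therefore lasts $\tO(T)$ episodes.

\textbf{Elimination is safe.} Suppose that all optimal actions are active at the start of the epoch. Let
\[
\delta_h=\max_{s,a}\sum_xp(x|s,a)\,|\hat V_{h+1}(x)-V^*_{h+1}(x)| .
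\]
Then $|\hat Q_h-Q_h^*|\le w_h(s)+\delta_h$ on active pairs at $s$. Consequently $|\hat V_h(s)-V_h^*(s)|\le w_h(s)+\delta_h$. Since $p(x|s,a)\le\lambda/S$, we get $\delta_{h-1}\le\lambda\bar w+\delta_h$. As $\delta_H=0$, it follows that $|\hat Q_h-Q^*_h|\le b_h(s)$ on active pairs. So optimal actions stay active, and every surviving pair has gap at most $4b_h(s)$.

\textbf{Adding up the regret.} Given the past, each state has probability at most $\lambda/S$ at each step. In the next epoch, active pairs therefore cost $\tO(\bar w)$ per episode in expectation. By Lemma~\ref{lem:backup}, \eqref{eq:delta} and \eqref{eq:N}, their total cost is
\[
\tO\Big(\frac{(S^2AT^2+S^4AT)^{1/2}}{N}+\sqrt{(S+A)T}\Big)=\tO(\Psi(T)).
\]
Requests for inactive pairs cost $\tO(N)$ in an epoch with $N\le T$. An idle epoch and the epoch after it cost $\tO(T)$, and there $T<N$. In both cases the cost is at most
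\[
\tO(\min\{T,N(T)\})=\tO\big(\Psi(T)+\min\{T,S+S^3/T\}\big)=\tO\big(\Psi(T)+S^{3/2}\big).
\]
Only epochs with $T\le K$ begin, and there are at most $1+\log_2K$ of them. Each makes one backward pass, using projections of dimension at most $SA$. Summing over epochs and comparing with the trivial bound $HK$ proves the theorem. \qed

\section{Proof Details of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{The Hard Family}

Assume for now that $A\le S^2$. Use the transitions \eqref{eq:example}, with $H=2$ and a uniform initial state. There are $n=S/2$ state indices.

Call $n_0=\lfloor n/200\rfloor$ of the state indices \emph{targets}, and give them amplitude $\sqrt\epsilon$, where $\epsilon\le1/4$. The other state indices have amplitude $1/2$. Among the $A/2$ action indices, $m_0=\lfloor A/6\rfloor$ are \emph{candidates} with amplitude $\sqrt\epsilon$. Another $m_0$ have amplitude $1/2$. The rest are \emph{neutral}, with amplitude $0$.

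Each target $i$ independently picks a uniform candidate $\theta(i)$, and we set $\sigma_x(i)=\sigma_x(\theta(i))$ for all $x$. All other signs are independent and uniform.

A pair is \emph{free} if it combines a target with a candidate, or a non-target with a neutral action. All other pairs are \emph{costly}. The reward at a state with sign $b$ is deterministic and equals
\[
\frac{1+b}4+\frac12\,\mathbf 1[\text{the pair is free}].
\]

\textbf{The assumptions hold.} Each $SM^{(x,b')}$ has the form $\mathbf 1\mathbf 1^\top\pm uv^\top$. Both $u$ and $v$ are orthogonal to the all-ones vector, because of the factors $b$ and $c$. The singular values are thus $\sqrt{SA}$ and $\|u\|\|v\|=\Omega(\sqrt{SA})$. Every transition probability lies in $[3/(4S),5/(4S)]$. The reward matrix is a fixed $4\times3$ matrix whose rows are repeated $\Omega(S)$ times and whose columns are repeated $\Omega(A)$ times. Its nonzero singular values are therefore $\Omega(\sqrt{SA})$. Both assumptions hold with an absolute constant $\lambda_0$.

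\textbf{The gaps.} At the first step,
\[
Q_1^*=r+\tfrac34+\tfrac14\,bc\,\alpha_i\beta_j\,\rho(i,j).
\]
Hence every costly pair has gap at least $1/4$. A target $i$ has $\rho(i,\theta(i))=1$. Call it \emph{separated} if $|\rho(i,j)|\le1/2$ for all other candidates $j$. By Hoeffding's inequality, this fails with probability at most $2m_0e^{-n/8}\le1/8$. At a separated target, every action with index other than $\theta(i)$ has gap at least $\epsilon/8$.

\subsection{The Matches Cannot Be Found Cheaply}

Let $\Lambda=C_0\iota^3$ for a sufficiently large absolute constant $C_0$.

\begin{lemma}\label{lem:hard}
Let $S\le N\le T\le\max\{K,S\}$, with $A\ge S$ or $T\ge S^2$. Suppose that $\epsilon\le1/\Lambda$ and
\[
\Gamma:=\epsilon N+\epsilon^2T\le\frac{S\sqrt A}{\Lambda}\max\Big\{1,\frac S{\sqrt T}\Big\}.
\]
Let an agent play at most $T$ episodes, at most $N$ of which begin with a costly pair, and then output guesses $\hat\theta$. For a uniformly random target $i$, we have $\PP(\hat\theta(i)=\theta(i))\le1/4$.
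\end{lemma}

\begin{proof}
Episode $t$ has a state index $i_t$, an action index $j_t$ and a next-state index $x_t$. The variables $i_t$ and $x_t$, for $t\le T$, are independent and uniform whatever the agent does. The only further information about the MDP is the sign
\[
y_t=b'bc=\eta_t\,\sigma_{x_t}(i_t)\,\sigma_{x_t}(j_t),
\]
where $\eta_t$ is a fresh sign with mean $\omega_t=\alpha_{i_t}\beta_{j_t}$. We count the agent's random seed as part of the data.

View episode $t$ as an edge of weight $\omega_t^2$ between $i_t$ and $j_t$, in a multigraph $G_{x_t}$. An edge that touches a target or a candidate has weight at most $\epsilon/4$. All such edges together have weight at most $\Gamma$. We call $T<S^2$ the \emph{sparse case}. In that case $A\ge S$.

\smallskip\noindent\textbf{Step 1: the likelihood ratio.}
Fix a target $i$, and condition on $\theta(i')$ for all other targets $i'$. Merge each such $i'$ with $\theta(i')$ into one node. Let $\PP_0$ be the law under which all nodes, including $i$, have independent uniform signs. For a candidate $j$, let $\PP_j$ be $\PP_0$ conditioned on $\sigma_x(i)=\sigma_x(j)$ for all $x$. This is the true law given $\theta(i)=j$.

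Under $\PP_0$, the posterior of the signs is a product over $x$. Factor $x$ is proportional to
\begin{equation}\label{eq:post}
\prod_{t:\,x_t=x}\big(1+\omega_ty_t\,\sigma_x(i_t)\sigma_x(j_t)\big).
\end{equation}
Let $c_x$ be the posterior mean of $\sigma_x(i)\sigma_x(j)$. By Bayes' rule, at any stopping time the likelihood ratio of the data is
\begin{equation}\label{eq:lr}
\frac{d\PP_j}{d\PP_0}=\prod_x(1+c_x).
\end{equation}
The $c_x$ are $\PP_0$-martingales that start at zero, and only one of them moves in each episode. So at any stopping time,
\begin{equation}\label{eq:orth}
\E_0\Big(\sum_xc_x\Big)^2=\E_0\sum_xc_x^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: evidence needs coincidences.}
In the sparse case, call a candidate \emph{eligible} if it has not been merged with a target. Call an edge of $G_x$ \emph{live} if the node containing its state index touches another edge of $G_x$. Outside the sparse case, all candidates are eligible and all edges are live.

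For an eligible $j$, consider three total weights in $G_x$:
\begin{itemize}
\item $d_x$, of the edges between $i$ and $j$;
\item $p_x$, of the edges at $i$;
\item $q_x$, of the live edges at $j$.
\end{itemize}
Put
\[
Z_j=\sum_x\big(d_x+\min\{1,p_x\}\min\{1,q_x\}\big).
\]
This process is nondecreasing. A new edge makes at most two older edges live, so $Z_j$ grows by at most $2\epsilon$ per episode. We claim that at any stopping time,
\begin{equation}\label{eq:evidence}
\E_0\sum_xc_x^2\le C\iota^2\,\E_0Z_j+1/S .
\end{equation}

An edge at $j$ that is not live, and does not touch $i$, ends in a leaf. Summing over the sign of that leaf removes the edge from \eqref{eq:post}. Now condition on the signs of all remaining nodes other than $i$ and $j$. Let $\tilde c_x$ be the resulting conditional mean of $\sigma_x(i)\sigma_x(j)$. By Jensen's inequality, $\E_0c_x^2\le\E_0\tilde c_x^2$.

The conditional law of $(\sigma,\sigma')=(\sigma_x(i),\sigma_x(j))$ is proportional to $\exp(h_0\sigma\sigma'+h_1\sigma+h_2\sigma')$. Hence
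\[
|\tilde c_x|=\big|\tanh\big(h_0+\artanh(\tanh h_1\tanh h_2)\big)\big|\le|\tanh h_0|+|\tanh h_1\tanh h_2| .
\]
Up to an overall sign, each of $h_0,h_1,h_2$ equals $\sum_t\artanh(\omega_t)\eta_t$ over a set of edges. For $h_0$ these are the edges between $i$ and $j$. For $h_1$ they are the other edges at $i$. For $h_2$ they are the other live edges at $j$, excluding loops. The three sets have weights at most $d_x$, $p_x$ and $q_x$.

We may draw each $\eta_t$ at the moment it enters its sum. This needs an argument only for an edge at $j$ that first ends in a leaf $i'$. The sign $\sigma_x(i')$ is then uniform and so far unused, so $y_t$ is uniform and independent of $\eta_t$. We can draw $y_t$ alone. When a second edge reaches $i'$, we draw $\eta_t$ and set $\sigma_x(i')=y_t\eta_t\sigma_x(j)$. The joint law is unchanged.

The nonzero values of $\omega_t$ in these sums are $\epsilon$ and $\sqrt\epsilon/2$. Each sum therefore consists of prefixes of two i.i.d.\ sequences. Apply Hoeffding's inequality to all prefixes, for all $x$. With probability at least $1-S^{-2}$, at all times, every sum of weight $w$ has absolute value at most $C(w+\sqrt{\iota w})$. Its squared hyperbolic tangent is then at most $C\iota\min\{1,w\}$. This proves \eqref{eq:evidence}.

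\smallskip\noindent\textbf{Step 3: change of measure.}
Let $z=z_0/\iota^2$ for a small absolute constant $z_0$. For large $C_0$ we have $\epsilon\le z$. Stop when $Z_j$ first exceeds $z$, or at the end if it never does. At this time $Z_j\le3z$.

Take $z_0$ small and $S$ large. By \eqref{eq:orth}, \eqref{eq:evidence} and Markov's inequality, both $|\sum_xc_x|$ and $\sum_xc_x^2$ are at most $10^{-3}$ with $\PP_0$-probability at least $0.99$. On this event the ratio \eqref{eq:lr} is at least $0.99$, because $\log(1+c)\ge c-c^2$ for $|c|\le1/2$. The stopped data thus have total variation distance at most $0.02$ under $\PP_0$ and $\PP_j$.

Let $Z^{(i)}$ be the sum of $Z_j$ over eligible $j$. Let $\mathcal E_j$ be the event that one of the following happens:
\begin{itemize}
\item $Z_j$ exceeds $z$, and $Z^{(i)}\le zm_0/100$ at the first time it does;
\item $Z_j$ never exceeds $z$, and $\hat\theta(i)=j$.
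\end{itemize}
This event is determined by the stopped data. At most $m_0/100+1$ of the events $\mathcal E_j$ occur together, as one sees at the last of the relevant crossing times. Therefore
\[
\frac1{m_0}\sum_{j\text{ eligible}}\PP_j(\mathcal E_j)\le0.03+\frac1{m_0}.
\]
The true match $\theta(i)$ is ineligible with probability at most $0.02$, since $n_0\le m_0/50$ in the sparse case. Under the true law, with $Z^{(i)}$ now denoting its final value,
\begin{equation}\label{eq:succ}
\PP(\hat\theta(i)=\theta(i))\le0.05+\frac1{m_0}+\PP\big(Z^{(i)}>zm_0/100\big).
\end{equation}

\smallskip\noindent\textbf{Step 4: there are few coincidences.}
Work under the true law, and merge every target with its match. This can only make more edges live. Let $P_x$ be the weight of the edges of $G_x$ whose state index is a target. In the sparse case, let $Q_x$ be the weight of the live edges of $G_x$ whose action index is a candidate. Otherwise, let $Q_x$ be twice the weight of the edges of $G_x$ that touch a target or a candidate. In both cases,
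\begin{equation}\label{eq:total}
\sum_iZ^{(i)}\le\Gamma+\max_xP_x\cdot\sum_xQ_x .
\end{equation}

The increments of $P_x$ lie in $[0,\epsilon]$. Since $x_t$ is uniform, their conditional means sum to at most $\Gamma/n$. Also $\epsilon\le\Gamma/S$. The Chernoff bound for adapted sums gives $\max_xP_x\le C\iota\Gamma/S$ with probability at least $0.99$.

Outside the sparse case, $\sum_xQ_x\le2\Gamma$. In the sparse case, condition on $\theta$ and on all the start indices $i_t$. With probability at least $0.99$, each node contains at most $C\iota$ state indices, and each state index starts at most $C\iota T/n$ episodes. Assume that this holds.

Let $\chi_t$ count the episodes $t'\ne t$ such that $x_{t'}=x_t$ and $i_{t'}$ lies in one of the two nodes of edge $t$. The index $x_t$ is uniform and independent of the past, of $j_t$, and of all other $x_{t'}$. So given the past and $j_t$, the mean of $\chi_t$ is at most $C\iota^2T/S^2$.

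An edge $t$ with a candidate action can be live for two reasons. Either another edge of the same graph has its state index in the node of $i_t$, so that $\chi_t\ge1$. Or $i_t$ is a target and another edge $t'$ of the same graph has action index $\theta(i_t)$. In that case edge $t$ has weight $\epsilon^2$ and is counted in $\chi_{t'}$. Hence
\[
\sum_xQ_x\le\sum_t\big(\omega_t^2\,\mathbf 1[j_t\text{ is a candidate}]+\epsilon^2\big)\chi_t .
\]
The coefficients sum to at most $2\Gamma$, so the right side has mean at most $C\iota^2\Gamma T/S^2$.

By Markov's inequality and \eqref{eq:total}, in both cases with probability at least $0.97$,
\[
\sum_iZ^{(i)}\le\Gamma+C\iota^3\,\frac{\Gamma^2}{S}\min\Big\{1,\frac T{S^2}\Big\}\le SA\Big(\frac1\Lambda+\frac{C\iota^3}{\Lambda^2}\Big).
\]
Here $\Gamma\le SA/\Lambda$ uses $A,T\ge S$ in the sparse case. For large $C_0$, the right side is at most $10^{-4}zm_0n_0$. Then at most a $0.01$ fraction of the targets have $Z^{(i)}>zm_0/100$. Averaging \eqref{eq:succ} over $i$ bounds the success probability by $0.09+1/m_0\le1/4$.
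\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The case $A\le S^2$.} Put
\[
T=\max\{K,S\},\qquad \Gamma_0=S\sqrt A\,\max\{1,S/\sqrt T\},
\]
\[
\epsilon=\frac{\min\{1,\sqrt{\Gamma_0/K}\}}{4\Lambda},\qquad N=\max\{\lceil\epsilon K\rceil,S\}.
\]
Then $\Gamma\le2\epsilon^2K+2\epsilon S\le\Gamma_0/\Lambda$, so Lemma~\ref{lem:hard} applies. Moreover $\epsilon K=\tOm(\min\{K,\Psi(K)\})$.

Run the given agent on a random member of the family. Halt it if it is about to begin more than $N$ episodes with a costly pair. If this happens with probability at least $1/8$, the original agent has regret at least $N/32\ge\epsilon K/32$.

Otherwise, pick a uniformly random episode $t\le K$ and a uniform sign $b$. Let $\hat\theta(i)$ be the action index that the agent would choose in episode $t$ if it started at $(i,b)$. If the agent was halted, guess arbitrarily. For a random target, with probability at least $1-\frac14-\frac18-\frac18=\frac12$ the guess is wrong, the agent is not halted, and the target is separated. The start state of episode $t$ is uniform and independent of the earlier data. So the regret, averaged over the family, is at least
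\[
K\cdot\frac{n_0}{n}\cdot\frac12\cdot\frac\epsilon8=\Omega(\epsilon K).
\]

\textbf{The case $A>S^2$.} Here $\min\{K,\Psi(K)\}=O(\min\{K,\sqrt{AK}\})$. Take uniform transitions and Bernoulli rewards with means $\frac12+\epsilon\mathbf 1[a=\theta]$. All dynamic matrices have rank one and satisfy Assumption~\ref{as:reg}. This is an $A$-armed bandit with $2K$ pulls. For uniform $\theta$ and a suitable $\epsilon$, every agent has regret $\Omega(\min\{K,\sqrt{AK}\})$ on this family \cite[Theorem 5.1]{auer}. \qed

\section{Proof Details of Theorem~\ref{thm:two}}
\label{app:two}

\textbf{Upper bound.} Take $T=N$. Collect $\lceil C\iota\rceil$ independent pilots for each step $h$, serving requests at the first step of each episode. This takes $\tO(N)$ episodes, and the requests do not depend on rewards.

Run one backward pass, estimating each backup by the median of \eqref{eq:est} with $W_x=0$ on all pairs. The proof of Lemma~\ref{lem:corr}(i) applies with $L_e=0$. The rows of $u_x$ and $v_x$ are bounded, so $D_e(u,v)^2=\tO((\tau_u^2+\tau_v^2)/S)$. Since $A\ge S$, with high probability every backup has squared error
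\[
\tO\Big(\frac AN+\frac{S^2A}{N^2}+\frac{S^4A}{N^3}\Big)=\tO\Big(\frac AN+\frac{S^4A}{N^3}\Big).
\]
Committing to the greedy policy gives total regret
\[
\tO\big(N+K\sqrt{A/N}+KS^2\sqrt A/N^{3/2}\big).
\]
Choose $N=12\lambda^3k^2\,\Phi(K)$. If $N>K$, the trivial bound suffices. Otherwise $\Phi(K)<K$, which forces $\Phi(K)\ge S^{4/3}A^{1/3}\ge S^{3/2}$. Then \eqref{eq:delta} gives $k\gamma\le1$, as required, and the regret is $\tO(\Phi(K))$.

\smallskip
\textbf{Lower bound.} Let $R$ be the worst-case regret of a two-phase agent, and let $N_e\le K$ be the length of its exploration phase. Fix admissible transitions, and consider the two rewards $\mathbf 1[c=1]$ and $\mathbf 1[c=-1]$, where $c$ is the sign of the action. Both are regular. Exploration has the same law under both, and each exploration episode loses a total of $2$ across the two. Hence
\begin{equation}\label{eq:Ne}
\E N_e\le R .
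\end{equation}

\emph{The term $A^{1/3}K^{2/3}$.} We may assume $R\le K/8$. Use the bandit family from the end of Appendix~\ref{app:lower}, and compare it with the bandit whose means all equal $1/2$. By \eqref{eq:Ne}, the Kullback--Leibler divergence between the two laws of the exploration data is $O(\epsilon^2R/A)$ on average over $\theta$. Let $\epsilon$ be a small constant times $\min\{1,\sqrt{A/R}\}$. By Pinsker's inequality, the committed policy plays $\theta$ at the first step with probability at most $1/4$. Also $N_e\le K/2$ with probability at least $3/4$. So $R\ge\epsilon K/4$, which gives $R=\Omega(\min\{K,A^{1/3}K^{2/3}\})$. If $A>S^2$, this is already $\Omega(\Phi(K))$.

\emph{The term $S^{4/5}A^{1/5}K^{2/5}$.} Let $A\le S^2$. Theorem~\ref{thm:lower} gives $R=\tOm(\min\{K,S\})$, so we may assume $K>S$. Then $N=\lceil8R\rceil+S$ is $\tO(R)$, and we may also assume $N\le K/2$.

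Use the hard family with
\[
\epsilon=\frac{1}{2\Lambda}\min\Big\{1,\frac{S^2\sqrt A}{N^{3/2}}\Big\}.
\]
By \eqref{eq:Ne}, exploration ends within $N$ episodes with probability at least $7/8$. Halt the agent if it does not. Lemma~\ref{lem:hard} applies with $T=N$, with guesses read from the committed policy. As before, with probability at least $1/2$ the agent commits in time and its policy errs at a random separated target. Thus $R=\Omega(\epsilon K)$. Since $N=\tO(R)$,
\[
R=\tOm\Big(K\min\Big\{1,\frac{S^2\sqrt A}{R^{3/2}}\Big\}\Big).
\]
Solving for $R$ gives $R=\tOm(\min\{K,S^{4/5}A^{1/5}K^{2/5}\})$. \qed

\end{document}
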